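\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[T1]{fontenc}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\nm}{\mathrel{|\!\!\sim}}
\newcommand{\nnm}{\mathrel{|\!\!\not\sim}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\row}{\mathit{row}}
\newcommand{\Code}{\mathit{Code}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\coNEXP}{\mathsf{coNEXP}}

\begin{document}

\title{The complexity of admissible rules in default reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}
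\maketitle

\section*{Abstract}
{\small
Rules such as Cautious Monotony and reasoning by cases fail in default logic, but hold for many individual default theories. We study the problem of deciding whether a finite propositional default theory satisfies such a rule under all additional facts. For skeptical consequence, in both Reiter's and \L ukaszewicz's semantics, we prove an analogue of Rice's theorem: the problem is $\coNEXP$-complete for every structural principle, stated with an arbitrary side context, that holds classically and fails in some default theory. In particular, recognizing cumulative default theories is $\coNEXP$-complete, although it is $\coNP$-complete for normal theories. For credulous \L ukaszewicz consequence, the relation captured by the controlled sequent calculi of Piazza and Sabatini, admissibility is $\coNEXP$-complete for one fixed rule, and so is redundancy of a default. The familiar credulous rules are easier. Every non-empty combination of Monotony, Cut, And, Or and Cautious Monotony gives a $\coNP$-complete problem, except for Cautious Monotony alone, which gives a $\Pi^p_3$-complete one.\par}

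\section{Introduction}

Whoever maintains a body of defeasible norms needs to know more than what it prescribes in one situation. May a conclusion be recorded and used later as a fact? May two cases be settled separately and the results combined? Would a proposed new norm ever make a difference? These questions concern all the situations that the norms may have to face. In proof-theoretic terms, each asks whether a certain rule is admissible.

The study of such rules goes back to Gabbay \cite{Gab}, Makinson \cite{Mak89,Mak94}, and Kraus, Lehmann and Magidor \cite{KLM}. Makinson observed that Reiter's default logic \cite{Rei} is not cumulative. One response was to change the logic \cite{Bre,GM}. Another was to find sufficient conditions on the defaults, such as uniqueness of extensions \cite{Zha}.

Piazza and Sabatini \cite{PS} take a third route. To each default theory they attach a calculus of \emph{controlled sequents}, whose annotations record the conditions and constraints of the defaults in use. A single calculus serves for all additional facts: it proves a sequent with antecedent $\Gamma$ exactly when the succedent follows credulously from $\Gamma$ in \L ukaszewicz's semantics \cite[Theorem 3.8]{PS}. They show that the \emph{safe} instances of Cut, Cumulative Cut and Cautious Monotony are admissible \cite[Theorems 3.5--3.7]{PS}. This leaves the question of which calculi admit a rule with no such proviso. The answer depends on the theory, as Makinson's example shows.

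\begin{example}\label{mak}
Let $p$ say that a parcel goes by air, and $q$ that it goes by courier. A clerk has two instructions:
\[
\frac{\top:p}{p}\qquad\qquad\frac{p\vee q:\neg p}{\neg p}
\]
With no facts at hand she concludes $p$, and hence $p\vee q$. Recording $p\vee q$ as a fact creates a second extension, which contains $\neg p$. A skeptical clerk thereby loses a conclusion, and a credulous clerk gains one. Neither can happen if the second instruction is repealed.
\end{example}

We determine how hard it is to tell the well-behaved theories from the others. Throughout, theories are finite and propositional, facts are arbitrary formulas, and structural principles carry an arbitrary side context, as sequent rules do.
\begin{itemize}
\item[$(i)$] For skeptical consequence, \emph{every} classically valid structural principle that fails in some theory has a $\coNEXP$-complete admissibility problem (Theorem \ref{rice}). This holds for both Reiter's and \L ukaszewicz's extensions. It follows, with no complexity-theoretic assumption, that neither cumulativity nor its failure has certificates verifiable in polynomial time.
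\item[$(ii)$] For the controlled calculi, admissibility of one fixed rule is $\coNEXP$-complete, and so is redundancy of a default (Theorem \ref{credhard}).
\item[$(iii)$] For the same calculi, Monotony, Cut, And, Or and Cautious Monotony all have counterexamples of polynomial size when they fail. We classify all their combinations (Theorem \ref{five}).
\item[$(iv)$] For normal theories, the skeptical problems for Monotony, Or, Cautious Monotony and Rational Monotony are $\coNP$-complete (Theorem \ref{normal}).
\end{itemize}
Thus the feature stressed in \cite{PS}, that each rule has constraints of its own, raises the cost of recognizing skeptical cumulativity from $\coNP$ to $\coNEXP$.

The closest complexity results that we know lie inside the polynomial hierarchy. Inference from fixed facts is complete for its second level \cite{Got}; see \cite{GZ} for inference in Brewka's cumulative variant. Liberatore's redundancy problems for default theories also fix the facts, and reach the fourth level \cite{Lib}. Uniform equivalence of logic programs does quantify over facts, but these are sets of atoms \cite{EFW}. Entailment of a norm in the unconstrained input/output logics is $\coNP$-complete \cite{CR}. The jump in our setting occurs because the models of a formula can list an exponentially large function table, which a small set of defaults can inspect. The use of sets of valuations as tables of Skolem functions is familiar from propositional dependence logic \cite{Vir}.

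Section \ref{prelim} fixes the semantics and proves the general upper bounds. Section \ref{hard} contains the $\coNEXP$-hardness proofs. Section \ref{small} treats the rules with small counterexamples, and Section \ref{concl} lists some remaining questions.

\section{Preliminary notions and results}\label{prelim}

\subsection{Default theories and runs}

Formulas are built from denumerably many atoms. A \emph{default} $d=(B_d:J_1,\dots,J_k\,/\,C_d)$ has a prerequisite $B_d$, justifications $J_1,\dots,J_k$ with $k\geq1$, and a conclusion $C_d$. It is \emph{normal} if its only justification is $C_d$, and \emph{semi-normal} if it has one justification and this entails $C_d$. A \emph{default theory} $T=\langle\W,\D\rangle$ consists of a finite consistent set of formulas and a finite set of defaults. In \cite{PS}, justifications are satisfiable and conclusions are not tautologies. Our reductions respect this convention, and our upper bounds do not need it.

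We write $A\nm_c B$ if $B$ belongs to some modified (that is, \L ukaszewicz \cite{Luk}) extension of $\langle\W\cup\{A\},\D\rangle$. We write $A\nm_s B$ if it belongs to all modified extensions, and $A\nm_r B$ if it belongs to all Reiter extensions. All three hold when $A$ is inconsistent with $\W$.

Fix a finite set $X$ of atoms containing those under discussion, and let $\Omega$ be the set of valuations of $X$ that satisfy $\W$. We identify a formula over $X$ with its set of models in $\Omega$. Every subset of $\Omega$ arises in this way. A set \emph{meets} another if they intersect, and \emph{misses} it otherwise. For a set or sequence $F$ of defaults, $C_F$ is the conjunction of their conclusions.

\begin{definition}
Let $\varnothing\neq K\subseteq\Omega$. A \emph{run} from $K$ is a possibly empty sequence $H=(d_1,\dots,d_l)$ of distinct defaults such that
\begin{itemize}
\item[$(i)$] $K\cap C_{d_1}\cap\dots\cap C_{d_{i-1}}\subseteq B_{d_i}$ for each $i$;
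\item[$(ii)$] $K\cap C_H$ meets every justification of every $d_i$.
\end{itemize}
We call $K\cap C_H$ an \emph{outcome} of $K$. The run is \emph{maximal} if no default can be appended to it. A set $S$ is \emph{closed} if $S\subseteq C_d$ whenever $S\subseteq B_d$ and $S$ meets every justification of $d$.
\end{definition}

Outcomes are non-empty. We use the standard description of extensions by processes (see \cite{Ant} and \cite[Section 4]{Lib}): \emph{given consistent facts $K$, the modified extensions are the theories of the outcomes of maximal runs from $K$, and the Reiter extensions are the theories of the closed outcomes of $K$}.

\begin{lemma}\label{basic}
Let $H$ be a run from $K$ with outcome $E$.
\begin{itemize}
\item[$(i)$] Initial segments of $H$ are runs, and $H$ extends to a maximal run. Hence $K\nm_c B$ iff some outcome of $K$ is included in $B$.
\item[$(ii)$] If $E\subseteq K'\subseteq K$, then $H$ is a run from $K'$ with outcome $E$.
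\item[$(iii)$] Omitting the steps of $H$ that delete no valuation leaves a run with outcome $E$.
\item[$(iv)$] If $E$ is closed, it is the outcome of a maximal run.
\end{itemize}
\end{lemma}

\begin{proof}
The first three statements follow from the definition. For the last, a default that can be appended has $E\subseteq B_d$, and its justifications meet $E$. So appending it leaves $E$ unchanged.
\end{proof}

For $\varnothing\neq S\subseteq K$, let $\D(S)$ consist of the defaults whose conclusion includes $S$ and whose justifications all meet $S$. Starting from $K$, apply unused defaults of $\D(S)$ for as long as the prerequisite of one of them includes the current set. Call the result $\cl(K,S)$.

\begin{lemma}\label{closure}
The set $\cl(K,S)$ is an outcome of $K$ that includes $S$. It is included in the outcome of every run from $K$ made of members of $\D(S)$. Hence $S$ is an outcome of $K$ iff $\cl(K,S)=S$.
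\end{lemma}

\begin{proof}
The set $S$ survives each step and meets all the justifications used, which proves the first statement. The second follows by induction along the run. For the third, a run with outcome $S$ is made of members of $\D(S)$.
\end{proof}

\subsection{Structural principles}

\begin{definition}
A \emph{structural principle} has finitely many premises and finitely many conclusions, each of the form $G\wedge A\nm B$. Here $A$ and $B$ are Boolean combinations of formula variables, and the \emph{context} $G$ is a further variable, common to all premises and conclusions and occurring in no $A$ or $B$. The principle \emph{holds} for a relation if every substitution instance with true premises has a true conclusion. A principle with exactly one conclusion is a \emph{rule}.
\end{definition}

The main examples are the following, where $G$ abbreviates $G\wedge\top$.
\[
\frac{G\nm Q}{G\wedge P\nm Q}\ \text{Mon}\qquad
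\frac{G\nm P\quad G\wedge P\nm Q}{G\nm Q}\ \text{Cut}\qquad
\frac{G\nm P\quad G\nm Q}{G\wedge P\nm Q}\ \text{CM}
\]
\[
\frac{G\nm P\quad G\nm Q}{G\nm P\wedge Q}\ \text{And}\qquad
\frac{G\wedge P\nm R\quad G\wedge Q\nm R}{G\wedge(P\vee Q)\nm R}\ \text{Or}
\]
Rational Monotony (RM) has the premise $G\nm Q$ and the two conclusions $G\nm\neg P$ and $G\wedge P\nm Q$. \emph{Cumulativity} is Cut together with CM.

By the adequacy theorem of \cite{PS}, a rule holds for $\nm_c$ iff it preserves provability in the controlled calculus of $T$, with no restriction on the control sets of the conclusion. This is the sense in which we call it \emph{admissible}. Mon, Or and And correspond to the rules $LW$, $L\vee$ and $R\wedge$ of \cite{PS}. Cut and CM are the context-sharing forms of $cCut$ and $cMon$. Our proofs use only the semantics.

\begin{lemma}\label{upper}
Let $\nm$ be one of $\nm_c,\nm_s,\nm_r$. If a principle with $k$ variables fails for $\nm$ in $T$, it has a failing instance over the atoms of $T$ and $k$ new atoms. For any fixed finite set of principles, deciding whether they hold in $T$ is in $\coNEXP$. So is deciding whether two theories have the same relation $\nm$.
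\end{lemma}

\begin{proof}
Let a failing instance substitute $A_1,\dots,A_k$, with $A_1$ for $G$, and take new atoms $p_1,\dots,p_k$. Map each valuation to the one that agrees with it on the atoms of $T$ and gives $p_i$ the value of $A_i$. Let $I$ be a formula defining the image. Now substitute $I\wedge p_1$ for $G$, and $p_i$ for the other variables. A new antecedent is consistent with a formula $F$ over the new vocabulary iff the old antecedent is consistent with $F[A_i/p_i]$. Runs, maximality, closedness and entailment of a consequent are all defined by conditions of this kind. So the new instance fails too.

To verify failure in nondeterministic exponential time, guess $k$ sets of valuations and enumerate all sequences of distinct defaults. The same argument applies to a statement $G\nm P$ on which two theories disagree.
\end{proof}

Let $\Omega$ now be taken over the vocabulary of Lemma \ref{upper}. A \emph{test} on sets $K_1,\dots,K_k\subseteq\Omega$ asks whether some $K_i$ meets a specified Boolean combination of these sets and of formulas. Call a condition \emph{testable} if a polynomial-time algorithm decides it using tests. For instance, $\cl(K,S)$ can be computed in the form $K\cap C_F$ using tests. So `$S$ is an outcome of $K$' and `$S$ is closed' are testable.

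\begin{lemma}\label{sample}
Fix $k$ and a testable condition on $T$, a string $y$ of polynomial length, and sets $K_1,\dots,K_k$. If it is satisfied, it is satisfied by sets of polynomial cardinality. Deciding whether it can be satisfied for a given $T$ is in $\NP$.
\end{lemma}

\begin{proof}
In an accepting computation, choose a witnessing valuation for each test with a positive answer. Let $Z$ be the set of these valuations. Replacing every $K_i$ by $K_i\cap Z$ changes no answer. Tests on explicitly listed sets take polynomial time.
\end{proof}

\section{Lower bounds for admissibility}\label{hard}

\subsection{Checking Skolem functions by default}

A \emph{dependency quantified Boolean formula} $\Phi$ consists of a formula $\varphi(x_1,\dots,x_n,y_1,\dots,y_m)$ and sets $I_1,\dots,I_m\subseteq\{1,\dots,n\}$. It is \emph{true} if there are Boolean functions $f_i$ of $(x_j)_{j\in I_i}$, called Skolem functions, such that $\varphi(x,f_1,\dots,f_m)$ holds for all $x$. Deciding truth is $\NEXP$-complete \cite{PRA}. We may assume that $n\geq1$ and that $\varphi$ is not a tautology.

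Our constructions use \emph{cells}. Given the list of all cell names in a construction, take a new atom for each. The name then denotes the formula saying that its atom is true and the other cell atoms are false. Cells are satisfiable, pairwise disjoint, and independent of all other atoms.

The \emph{checker} for $\Phi$ has cells $\row$, $z$, $e_i$ for $i\leq m$, and \emph{markers} $m_{j,a}$ for $j\leq n$ and $a\in\{0,1,*\}$. Members of $\row$ are called \emph{rows}. Put $x_j^1=x_j$, $x_j^0=\neg x_j$ and $x_j^*=\top$. Consider the defaults
\begin{align*}
&(c1)&&\top: m_{j,a}\ /\ (\row\to x_j^a)\wedge\textstyle\bigwedge_{b\neq a}\neg m_{j,b}\\
&(c2)&&\top:\row\wedge\neg\varphi\ /\ \neg z\\
&(c3)&&\neg\row:\top\ /\ \neg z\\
&(c4)&&\textstyle\bigwedge_{j\in I_i}\neg m_{j,*}:\row\wedge y_i\ /\ \neg e_i\\
&(c5)&&\neg e_i:\row\wedge\neg y_i\ /\ \neg z\\
&(c6)&&\neg m_{j,a}:\top\ /\ \neg z\wedge\neg m_{j,0}\wedge\neg m_{j,1}\wedge\neg m_{j,*}
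\end{align*}
Let $\Ch$ consist of $(c1)$--$(c5)$, and $\Ch^+$ of $(c1)$--$(c6)$. The defaults $(c1)$ choose a part of the table to inspect, and deleting $z$ reports an error. No valuation outside the checker's cells is ever deleted.

If $\Phi$ is true, fix Skolem functions. Let $\Code$ be the union of $\row\wedge\bigwedge_i(y_i\leftrightarrow f_i)$ with all the checker's other cells. This formula may be exponentially long. It will occur only in counterexamples, and never in the output of a reduction.

\begin{lemma}\label{checker}
\begin{itemize}
\item[$(i)$] If $K$ meets every marker, it has a $\Ch$-outcome closed under $\Ch$. If $\Phi$ is false, this outcome can be chosen to miss $z$.
\item[$(ii)$] If $\Phi$ is false and $K$ has a member outside the checker's cells, then $K$ has a $\Ch^+$-outcome that misses $z$.
\item[$(iii)$] If $\Phi$ is true and the part of $K$ inside the checker's cells is $\Code$, then every $\Ch^+$-outcome of $K$ includes $z$.
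\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Given $\alpha\in\{0,1,*\}^n$, apply $(c1)$ for every pair $(j,\alpha_j)$. Then apply $(c2)$--$(c5)$ for as long as possible. These later steps delete only $z$ and the $e_i$, so they destroy no justification. The remaining instances of $(c1)$ have lost their justifications. Hence the outcome is closed.

Suppose that $\Phi$ is false. If a row of $K$ falsifies $\varphi$, take $\alpha=(*,\dots,*)$, and $(c2)$ applies. If some assignment to $x$ occurs in no row of $K$, take it as $\alpha$, and $(c3)$ applies. Otherwise there are an $i$ and two rows that agree on $(x_j)_{j\in I_i}$ and differ on $y_i$, since the rows would otherwise define Skolem functions. Let $\alpha$ give their common values on $I_i$, and $*$ elsewhere. Then $(c4)$ and $(c5)$ apply.

$(ii)$ If $K$ meets every marker, use $(i)$. Otherwise apply $(c6)$. Its justification is met by the member outside the cells.

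$(iii)$ Suppose not. Take a run whose last default $d$ is its only default of type $(c2)$, $(c3)$, $(c5)$ or $(c6)$. The run cannot contain $(c1)$ for both $(j,a)$ and $(j,b)$ with $a\neq b$, since each deletes the justification of the other. So the $(c1)$ steps define a partial assignment to $x$, and the surviving rows are those of $\Code$ that extend it. There is at least one such row, and all satisfy $\varphi$. This excludes $(c2)$ and $(c3)$.

If $d$ is $(c5)$, then $e_i$ was deleted by $(c4)$. Hence $m_{j,*}$ was deleted for every $j\in I_i$, so all these $x_j$ are assigned. The surviving rows therefore agree on $y_i$. But they must meet both $\row\wedge y_i$ and $\row\wedge\neg y_i$.

If $d$ is $(c6)$, then $m_{j,a}$ was deleted by $(c1)$ for some $(j,b)$. But $d$ deletes the justification $m_{j,b}$ of that step.
\end{proof}

We shall combine several copies of the checker on disjoint cells, distinguished by superscripts. A prerequisite in one copy says only that certain cells of that copy are missed, and no other copy deletes anything from those cells. Thus, in a run made of several copies, the defaults from any one copy form a run of that copy.

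\subsection{Credulous consequence}

\begin{theorem}\label{credhard}
The following problems are $\coNEXP$-complete, even when $\W=\varnothing$.
\begin{itemize}
\item[$(i)$] Given $T$ and a default $d$, decide whether adding $d$ to $T$ leaves $\nm_c$ unchanged.
\item[$(ii)$] Given $T$, decide whether the following rule holds for $\nm_c$:
\[
\frac{G\wedge(P\vee Q)\nm P\wedge Q\qquad G\wedge(P\vee Q)\nm\neg P\qquad G\wedge(P\vee Q)\nm\neg Q}{G\nm\neg(P\wedge Q)}
\]
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{upper} gives membership. In each reduction the answer will be positive iff $\Phi$ is false.

$(i)$ Take $\D=\Ch$. Let $d$ have prerequisite $\top$, conclusion $\neg z$, and all markers and all $e_i$ as justifications. A run from $K$ containing $d$ contains neither $(c1)$ nor $(c4)$. So its outcome is $K\setminus z$, and $K$ meets every marker. If $\Phi$ is false, Lemma \ref{checker}$(i)$ provides a $\Ch$-outcome included in $K\setminus z$, and $d$ adds no consequence. If $\Phi$ is true, $\Code\nm_c\neg z$ holds with $d$, and fails without it by Lemma \ref{checker}$(iii)$.

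$(ii)$ Take three copies of $\Ch^+$. Give each default of copy $h$ the two cells $z^{h'}$ with $h'\neq h$ as further justifications. Put $Z=z^1\vee z^2\vee z^3$, and add three \emph{selectors} $(Z:z^h/z^h)$. A selector deletes two of the cells $z^h$, while a checker default requires two to survive. So no run contains both kinds of default.

Suppose that $\Phi$ is true. Put $G=\Code^1\vee\Code^2\vee\Code^3$, $P=z^1\vee z^2$ and $Q=z^1\vee z^3$. The selectors give the three premises. No run from $G$ starts with a selector, so none contains one. By Lemma \ref{checker}$(iii)$, every outcome of $G$ includes $z^1=P\wedge Q$. The conclusion fails.

Suppose that $\Phi$ is false and that the premises hold. Put $L=G\wedge(P\vee Q)$. If $L$ is empty, the conclusion is immediate. Otherwise the premises give three pairwise disjoint outcomes of $L$, and none comes from the empty run.

Every conclusion in the theory either includes or misses each $z^h$. So an outcome meeting $z^h$ includes $L\cap z^h$, and no two of our outcomes meet the same $z^h$. Each meets at least one, so each meets exactly one. Their runs therefore consist of selectors. Hence $L\subseteq Z$, and the outcomes are the three sets $L\cap z^h$.

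Two of these sets miss $P\wedge Q$, so $G\wedge P\wedge Q\subseteq z^h$ for some $h$. Since $G$ meets the other two cells, Lemma \ref{checker}$(ii)$ gives a run of copy $h$ from $G$ that deletes $z^h$. This run respects the further justifications, and yields the conclusion.
\end{proof}

\subsection{Skeptical consequence}

The rule in Theorem \ref{credhard} was designed for the reduction. For skeptical consequence no such design is needed.

\begin{theorem}\label{rice}
Let $\nm$ be $\nm_s$ or $\nm_r$. Let $\mathcal P$ be a finite set of structural principles that hold for classical consequence. If $\mathcal P$ fails for $\nm$ in some default theory, then deciding whether it holds for $\nm$ in a given theory is $\coNEXP$-complete, even when $\W=\varnothing$.
\end{theorem}

\begin{proof}
Membership is Lemma \ref{upper}. Fix a theory $T_0=\langle\W_0,\D_0\rangle$ and an instance of a principle of $\mathcal P$ that fails in it. By moving $\W_0$ into the context, we may assume $\W_0=\varnothing$. From $\Phi$ we construct $T=\langle\varnothing,\D\rangle$ such that $\nm$ is classical consequence if $\Phi$ is false, and $\mathcal P$ fails if $\Phi$ is true. The set $Y$ of cell atoms and variables of $\Phi$ is chosen disjoint from the atoms of $T_0$ and of the instance.

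\smallskip\noindent\emph{The construction.} Take two copies $\Ch^0,\Ch^1$ of $\Ch$. Let $\D_1$ consist of
\begin{itemize}
\item[$-$] the defaults of $\Ch^h$, for $h=0,1$, each with the further justification $z^{1-h}$;
\item[$-$] the defaults of $\D_0$, each with the further justifications $z^0$ and $z^1$.
\end{itemize}
Thus an error reported by one copy disables both the other copy and $\D_0$. Let $k$ be the largest number of justifications of a default in $\D_1$, and take further cells $g_1,\dots,g_{k+3}$. Call the markers of both copies, together with $z^0$ and $z^1$, the \emph{required cells}. The set $\D$ has two kinds of defaults.
\begin{itemize}
\item[$-$] The \emph{main} defaults are those of $\D_1$, each with all the $g_t$ as further justifications.
\item[$-$] For each $d=(B_d:J_1,\dots,J_l/C_d)$ in $\D_1$, each required cell $M$ and each $t$, there is an \emph{escape} default
\[
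\neg M\wedge B_d\ :\ J_1,\dots,J_l,\ \neg C_d,\ (g_{t'})_{t'\neq t}\ \ /\ \ \neg g_t .
\]
\end{itemize}
This takes polynomial time. We record two facts.
\begin{itemize}
\item[$(A)$] A set closed under $\D_1$ is closed under $\D$. Indeed, the prerequisite and justifications of an escape default assert that closedness under $d$ fails.
\item[$(B)$] A set that misses some $g_t$ is closed under $\D$. Indeed, every default has $g_t$ as a justification or $\neg g_t$ as its conclusion.
\end{itemize}

\smallskip\noindent\emph{Suppose that $\Phi$ is false.} We show that every $w\in K$ belongs to a closed outcome of $K$. By Lemma \ref{basic}$(iv)$, this makes both $\nm_r$ and $\nm_s$ classical, so that $\mathcal P$ holds.

If $K$ is closed, use the empty run. Otherwise $K$ meets every $g_t$, by $(B)$. By $(A)$, there is $d\in\D_1$ such that $K\subseteq B_d$ and $K$ meets $\neg C_d$ and all justifications of $d$. There are two cases.

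If $K$ misses a required cell $M$, choose members of $K$ witnessing $\neg C_d$ and the justifications of $d$. Together with $w$ these are at most $k+2$ valuations, so some $g_t$ contains none of them. The escape default for $d,M,t$ is then a run with outcome $K\setminus g_t$. This set contains $w$ and is closed by $(B)$.

If $K$ meets every required cell, choose $h$ such that $w$ lies in no cell of $\Ch^h$. Lemma \ref{checker}$(i)$ gives a $\Ch^h$-run whose outcome $E$ is closed under $\Ch^h$ and misses $z^h$. All members of $K$ outside the cells of $\Ch^h$ survive. So $w\in E$, and the corresponding main defaults form a run. Every other default of $\D_1$ has the justification $z^h$. Hence $E$ is closed under $\D_1$, and under $\D$ by $(A)$.

\smallskip\noindent\emph{Suppose that $\Phi$ is true.} Put $\Gamma=\Code^0\vee\Code^1\vee\bigvee_t g_t$. We claim that, for $A$ and $B$ without atoms from $Y$,
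\begin{equation}\label{embed}
\Gamma\wedge A\nm B\text{ in }T\quad\text{iff}\quad A\nm B\text{ in }T_0 .
\end{equation}
Conjoining $\Gamma$ to the context of the fixed instance then shows that $\mathcal P$ fails in $T$.

We may assume that $A$ is satisfiable. The models of $\Gamma\wedge A$ form a product $\Gamma\times A$, which meets every required cell. No run from it contains an escape default. For the first such default needs a required cell to have been deleted, so it is preceded by a main default. That main default has the justification $g_t$, which the escape default deletes.

All sets along a run are therefore non-empty products. The run interleaves a $(\Ch^0\cup\Ch^1)$-run from $\Gamma$ with a $\D_0$-run from $A$. By Lemma \ref{checker}$(iii)$, every $(\Ch^0\cup\Ch^1)$-outcome of $\Gamma$ includes $z^0$ and $z^1$, and it includes every $g_t$. So the further justifications are always met, and every such interleaving is a run of $\D$.

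It follows that a run is maximal iff both its parts are. By $(A)$, its outcome is closed iff both factors are. The set $\Gamma$ has a maximal checker run. It also has a closed checker outcome, by Lemma \ref{checker}$(i)$ applied to the two copies in turn. Thus, in either semantics, the second factors of the extensions for $\Gamma\wedge A$ are exactly the extensions of $T_0$ for $A$. This proves \eqref{embed}.
\end{proof}

\begin{corollary}
For $\nm_s$, every finite set of structural principles holds in all default theories, holds in none, or defines a $\coNEXP$-complete class of theories.
\end{corollary}

\begin{proof}
It remains to consider a principle that fails classically. Given $T$, let $V$ be a conjunction of literals that decides every atom of $T$ and entails $\W$. If $A$ is satisfiable and uses only other atoms, the only outcome of $V\wedge A$ is itself. So, in the context $V$, the relation $\nm_s$ is classical on the other atoms, and the principle fails in $T$.
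\end{proof}

\begin{corollary}\label{named}
For $\nm_s$ and for $\nm_r$, each of Mon, Or, CM, RM and cumulativity defines a $\coNEXP$-complete class of theories. None of these classes is in $\NP\cup\coNP$.
\end{corollary}

\begin{proof}
All these principles hold classically. In Example \ref{mak}, $\top$ skeptically entails $p$ and $p\vee q$, and does not entail $\neg(p\vee q)$, while $p\vee q$ does not entail $p$. So Mon, CM and RM fail. With the single default $(p:q/q)$, both $p$ and $\neg p$ entail $p\to q$, but $\top$ does not. So Or fails.

If a $\coNEXP$-complete problem were in $\coNP$, we would have $\NEXP\subseteq\NP$. If it were in $\NP$, we would have $\NEXP\subseteq\coNP\subseteq\coNEXP\subseteq\NP$. Both contradict the nondeterministic time hierarchy theorem \cite{SFM}.
\end{proof}

For modified extensions, multiple justifications are inessential to Corollary \ref{named}.

\begin{proposition}\label{semi}
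Let $\mathcal P$ be a finite set of classically valid structural principles that fails for $\nm_s$ in some semi-normal theory. Then the problem for $\mathcal P$ and $\nm_s$ is $\coNEXP$-complete on semi-normal theories.
\end{proposition}

\begin{proof}
Take $T_0$ as above, now semi-normal. Combine $\D_0$ with two copies of $\Ch^+$, adding no justifications. For each conclusion $C$ of these defaults and each $h$, add a \emph{freezing} default $(\neg z^h:\neg C/\neg z^h)$, unless $C$ is $\neg z^h$. Conjoining each justification with the conclusion of its default makes the theory semi-normal and changes no run.

Let $\Phi$ be false and $w\in K$. Choose a copy $h$ whose cells do not contain $w$. Lemma \ref{checker}$(ii)$ gives an outcome $E$ that contains $w$ and misses $z^h$. Append the freezing defaults of copy $h$ for all $C$ with $E\not\subseteq C$. Any later step that changed $E$ would destroy one of their justifications. So $E$ is the outcome of a maximal run, and $\nm_s$ is classical.

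Let $\Phi$ be true, and put $\Gamma=\Code^0\vee\Code^1$. By Lemma \ref{checker}$(iii)$, no freezing default is triggered in a run from $\Gamma\times A$. The product argument then gives \eqref{embed}.
\end{proof}

\section{Rules with small counterexamples}\label{small}

We now give exact criteria for the standard rules. Until Section \ref{normalsec}, $\nm$ means $\nm_c$. By Lemma \ref{upper}, it suffices to consider subsets of one fixed $\Omega$.

\subsection{Monotony, Cut and And}

Call a non-empty set $S$ \emph{terminal} if it is its own only outcome. By Lemma \ref{basic}$(iii)$, it suffices to check runs of length one, so this is testable.

\begin{lemma}\label{moncut}
\begin{itemize}
\item[$(i)$] Mon holds iff every non-empty set is terminal. In that case $\nm$ is classical consequence relative to $\W$.
\item[$(ii)$] Cut fails iff there are $K'\subseteq K$ such that $K'$ includes an outcome of $K$, and some terminal outcome $S$ of $K'$ is not an outcome of $K$.
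\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ If $K$ has an outcome $E\neq K$, then $K\nm E$ but $K\setminus E\nnm E$. If every non-empty set is terminal, then $K\nm B$ iff $K\subseteq B$.

$(ii)$ Given such sets, $K\nm K'$ and $K'\nm S$. An outcome of $K$ included in $S$ would be an outcome of $S$ by Lemma \ref{basic}$(ii)$, hence equal to $S$. So $K\nnm S$.

Conversely, choose a counterexample $K\nm P$, $K\cap P\nm Q$, $K\nnm Q$ with $K$ minimal under inclusion. Then $K'=K\cap P$ is a proper subset of $K$ that includes an outcome of $K$. Let $S$ be a minimal outcome of $K'$ included in $Q$. It is not an outcome of $K$. If $S$ had an outcome $S'\subsetneq S$, then $K'\nm S$ and $S\nm S'$. The minimality of $K$ would give $K'\nm S'$, contrary to the choice of $S$.
\end{proof}

For non-empty $S\subseteq K$, say that $d$ \emph{reduces} $S$ if $\varnothing\neq S\cap C_d\neq S$ and $\cl(K,S\cap C_d)\subseteq C_d$. Start with $S=K$. While some default reduces $S$, replace $S$ by $S\cap C_d$ for the first such $d$. This stops after at most $|\D|$ steps, at a set $\mu(K)$ computed using tests.

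\begin{lemma}\label{and}
And holds iff, for every non-empty $K$, the set $\mu(K)$ is an outcome of $K$ and is included in all its outcomes.
\end{lemma}

\begin{proof}
The condition clearly implies And. For the converse, note first that $\mu(K)$ is an intersection of outcomes of $K$: if $d$ reduces $S$, then $S\cap C_d=S\cap\cl(K,S\cap C_d)$.

Next, no outcome is properly included in $S=\mu(K)$. Suppose that a run had outcome $E\subsetneq S$, and let $d$ be its first default with $S\not\subseteq C_d$. Since $E\subseteq S\cap C_d$, the initial segment ending in $d$ is made of members of $\D(S\cap C_d)$. By Lemma \ref{closure}, $d$ reduces $S$, a contradiction.

Now assume And, and let $E$ be any outcome of $K$. Repeated use of And gives an outcome included in $\mu(K)\cap E$. It must equal $\mu(K)$.
\end{proof}

\subsection{Reasoning by cases}

Let $F(S)$ consist of the defaults $d$ such that $S$ meets $B_d\wedge C_d\wedge J$ for every justification $J$ of $d$. Say that $S\subseteq K$ \emph{generates} $K$ if each member of $K\setminus S$ falsifies $B_d\to C_d$ for some $d\in F(S)$. This is testable, and it is preserved when $S$ is enlarged within $K$. Write $K\nm^\vee B$ if $K\cap B$ generates $K$.

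Replacing a prerequisite by a material implication is a known way to obtain reasoning by cases (see \cite{DSJ}). In $\nm^\vee$, the consistency conditions are moreover checked against both sides of the sequent. This gives exactly the closure under Or.

\begin{lemma}\label{or}
The relation $\nm^\vee$ is the least relation that includes $\nm$ and satisfies Or. Hence Or holds for $\nm$ iff every minimal generating subset of every non-empty $K$ is an outcome of $K$.
\end{lemma}

\begin{proof}
Let a run from $K$ have outcome $E\subseteq B$. Its defaults belong to $F(E)\subseteq F(K\cap B)$. Each member of $K\setminus B$ is deleted at some step $d$, and then lies in $B_d\setminus C_d$. So $\nm$ is included in $\nm^\vee$. The latter satisfies Or because $F$ is monotone.

Suppose that $S=K\cap B$ generates $K$. Then $K$ is the union of $S$ and the sets
\[
K_d=\big((K\cap B_d)\setminus C_d\big)\cup(S\cap B_d\cap C_d),\qquad d\in F(S).
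\]
We have $S\nm B$, and $K_d\nm B$ by applying $d$. Finitely many applications of Or give $B$ from $K$. This proves the first statement.

Thus Or holds iff every generating subset of a non-empty $K$ includes an outcome of $K$. Outcomes are themselves generating subsets, which gives the second statement.
\end{proof}

\subsection{Cautious Monotony}

Say that $v\in K$ is \emph{deletable} in $K$ if some outcome of $K$ omits it. Write $L+v$ for $L\cup\{v\}$. A \emph{violation} is a triple $(L,v,F)$, with $v\notin L$ and $F\subseteq\D$, such that $v$ is deletable in $L+v$, $L+v\nm C_F$ and $L\nnm C_F$.

\begin{lemma}\label{cm}
CM fails iff there is a violation. If CM fails, it has a failing instance consisting of formulas of polynomial length.
\end{lemma}

\begin{proof}
A violation gives a failing instance with $G=L+v$, $P=\neg v$ and $Q=C_F$. Here $v$ is identified with the conjunction of literals describing it. Conversely, suppose that $K\nm P$, $K\nm Q$ and $K\cap P\nnm Q$. Remove the members of $K\setminus P$ one at a time. Each is deletable when removed, by Lemma \ref{basic}$(ii)$. At some step $L+v\nm Q$ by a run $H$, while $L\nnm Q$. Since $L\cap C_H\subseteq Q$, the defaults of $H$ give a violation.

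Choose a violation $(L,v,F)$ with $|F|$ as large as possible. We enlarge $L$ to a set with a short definition. Let $U$ be the set of defaults occurring in runs from $L$. For each $d\in U$, fix a run from $L$ containing $d$. Fix also runs $H_1$ and $H_2$ from $L+v$, the first deleting $v$ and the second with outcome included in $C_F$. Let $L^*$ be the conjunction of
\begin{itemize}
\item[$(a)$] $\neg v$ and $C_{H_2}\to C_F$;
\item[$(b)$] the implications $C_{d_1}\wedge\dots\wedge C_{d_{i-1}}\to B_{d_i}$, for all steps of all the fixed runs;
\item[$(c)$] those formulas $\neg(C_F\wedge J)$ and $\neg(C_U\wedge C_d\wedge J)$ that are true throughout $L$, where $d\in\D$ and $J$ is any justification occurring in $\D$.
\end{itemize}
This formula has polynomial length, and $L\subseteq L^*$. By $(a)$ and $(b)$, the runs $H_1$ and $H_2$ show that $v$ is deletable in $L^*+v$ and that $L^*+v\nm C_F$. It remains to prove $L^*\nnm C_F$.

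Put $L_1=L\cup(L^*\cap C_U)$. We show by induction on length that every run $H$ from $L_1$ is a run from $L$. Let $d$ be its last default. By induction the earlier ones belong to $U$, so $C_U\cap C_d\subseteq C_H$. The prerequisites hold from $L$, because $L\subseteq L_1$. A justification $J$ is witnessed in the outcome either by a member of $L$ or by a member of $L^*\cap C_U\cap C_d$. In the latter case, $(c)$ gives a witness in $L\cap C_U\cap C_d$. This completes the induction, and shows that $L_1\nnm C_F$.

Now add the remaining members of $L^*$ one at a time. Suppose that at some step $L'\nnm C_F$, while $L'+u\nm C_F$ by a run $H$. Since $u\notin C_U$, one of the fixed runs from $L$ deletes $u$. By $(b)$, it is also a run from $L'+u$. Hence $(L',u,F\cup H)$ is a violation, and maximality gives $H\subseteq F$.

The sequence $H$ is not a run from $L'$. So $u$ is the only member of its outcome that satisfies a certain justification $J$ of $H$. Then $u\in L^*\cap C_F\cap J$. By $(c)$, $L$ meets $C_F\cap J\subseteq C_H\cap J$. This is a second witness, a contradiction.
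\end{proof}

\begin{lemma}\label{cmhard}
Deciding whether CM holds is $\Pi^p_3$-hard.
\end{lemma}

\begin{proof}
Let $\Psi=\exists u\,\forall x\,\exists y\,\varphi$, with non-empty blocks of variables. Take cells $o,s,z,\row$, a cell $t_i$ for each $u_i$, and cells $m_{j,0},m_{j,1}$ for each $x_j$. In this proof the \emph{markers} are the $t_i$ and the $m_{j,b}$. Put $R=\row\wedge\varphi$. Let $\W=\varnothing$, and take the following defaults, for $b\in\{0,1\}$ and all markers $M$:
\begin{align*}
&(d1)&&\top:o,\,m_{j,b}\ /\ \neg m_{j,1-b}\wedge(R\to x_j^b)\\
&(d2)&&\neg R:o\ /\ \neg z\wedge\textstyle\bigwedge_i\neg t_i\\
&(d3)&&R\to u_i^b:o,\,(m_{j,a})_{j,a}\ /\ \neg t_i\\
&(d4)&&\textstyle\bigwedge_i\neg t_i:o,\,s\ /\ \neg z\\
&(d5)&&\top:o\ /\ \neg s\\
&(d6)&&\neg M:o\ /\ o
\end{align*}
We show that CM fails iff $\Psi$ is true.

Suppose that $u^0$ witnesses $\Psi$. Let $K$ be the union of $R\wedge(u=u^0)$ with all cells other than $\row$. Then $K\nm\neg s$ by $(d5)$, and $K\nm\neg z$ by $(d3)$ and $(d4)$. A run from $K\setminus s$ cannot contain $(d4)$. Consider its first step of type $(d2)$ or $(d6)$, if any. The preceding $(d1)$ steps define a partial assignment to $x$, so a member of $R$ survives them. This excludes $(d2)$. A deleted marker was deleted by $(d1)$ or $(d3)$, and both have a marker as a justification. This excludes $(d6)$. Hence $z$ survives, and $K\setminus s\nnm\neg z$.

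Suppose that $\Psi$ is false and that $(L,v,F)$ is a violation. Let $H$ be a run from $L+v$, with outcome included in $C_F$, in which every step deletes something. We reach a contradiction by finding an outcome of $L$ included in $C_H$.

Since $v$ is deletable, $L+v$ meets $o$. Every conclusion includes $o$, so $v\notin o$ and $L$ meets $o$. If $L$ misses a marker, $(d6)$ gives the outcome $L\cap o\subseteq C_H$. So assume that $L$ meets every marker.

The sequence $H$ is not a run from $L$, so $v$ is the sole witness for one of its justifications. Each justification is a cell that every conclusion includes or misses. Therefore $L$ misses this cell, which must be $s$, and $H$ contains $(d4)$. That step deletes something, so it is not preceded by $(d2)$ or $(d6)$. Each $t_i$ was therefore deleted by $(d3)$, whose justifications exclude $(d1)$ and $(d6)$ from $H$ altogether. Thus no row is deleted, and the prerequisites of $(d3)$ show that all members of $L\cap R$ give $u$ the same value $u^0$.

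Choose $x^0$ such that $\varphi(u^0,x^0,y)$ is false for all $y$. From $L$, apply $(d1)$ according to $x^0$, and then $(d2)$. The outcome misses $z$, $s$ and every $t_i$. It is included in all conclusions of $(d2)$--$(d5)$, and hence in $C_H$.
\end{proof}

\begin{theorem}\label{five}
Let $\mathcal P$ be a non-empty subset of $\{\mathrm{Mon},\mathrm{Cut},\mathrm{And},\mathrm{Or},\mathrm{CM}\}$. Deciding whether $\mathcal P$ holds for $\nm_c$ is $\Pi^p_3$-complete if $\mathcal P=\{\mathrm{CM}\}$, and $\coNP$-complete otherwise. Moreover, the problem is in $\coNP$ for every finite set of structural principles that contains And or Or.
\end{theorem}

\begin{proof}
Credulous consequence is in $\Sigma^p_2$: guess a run and check it with a satisfiability oracle. Thus Lemmas \ref{cm} and \ref{cmhard} settle CM.

Failure of Mon or Cut is in $\NP$ by Lemmas \ref{moncut} and \ref{sample}. For And, use Lemma \ref{and}, with the string $y$ of Lemma \ref{sample} naming a run whose outcome might fail to include $\mu(K)$.

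For Or, we must make minimality of a generating set $S$ testable. Let $y$ list a set $S_0\subseteq S$ with $F(S_0)=F(S)$. One valuation per justification suffices. For each $s\in S_0$, test directly that $S\setminus\{s\}$ does not generate $K$. For $s\in S\setminus S_0$ we have $F(S\setminus\{s\})=F(S)$. So $S\setminus\{s\}$ generates $K$ iff $s$ falsifies $B_d\to C_d$ for some $d\in F(S)$, and one test covers all these $s$. Lemmas \ref{or} and \ref{sample} now apply.

If And holds, $K\nm B$ means that $K$ is empty or $\mu(K)\subseteq B$. If Or holds, it means $K\nm^\vee B$. Both conditions are testable. A set of principles containing And or Or therefore fails iff that rule fails or the corresponding testable relation violates one of the principles. Both alternatives are in $\NP$.

Mon implies all five rules. Cut and CM imply And, since $G\wedge P\nm Q$ gives $G\wedge P\nm P\wedge Q$. This covers the remaining sets $\mathcal P$.

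For hardness, the theory of Example \ref{mak} violates all five rules. Mon fails because $\top\nm p$ and $\neg p\nnm p$. And and CM fail because $p\vee q$ entails both $p$ and $\neg p$. Cut and Or fail because $\top\nnm\neg p$, although $\top\nm p\vee q$ and both $p\vee q$ and its negation entail $\neg p$. Conjoin a formula $\psi$ over other atoms to both prerequisites. If $\psi$ is satisfiable, the failures recur in the context $\psi$. If it is not, consequence is classical.
\end{proof}

\subsection{Normal theories}\label{normalsec}

In a normal theory the outcome of a maximal run is closed, so $\nm_s$ and $\nm_r$ coincide. The next proof rests on Reiter's observation that distinct extensions of a normal theory are jointly inconsistent \cite{Rei}.

\begin{theorem}\label{normal}
For skeptical consequence in normal default theories, each of Mon, Or, CM, RM and cumulativity defines a $\coNP$-complete problem.
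\end{theorem}

\begin{proof}
Let $f(K)$ be the union of the closed outcomes of $K$, with $f(\varnothing)=\varnothing$. Then $K\nm_s B$ iff $f(K)\subseteq B$.

For $w\in K$, the set $\D(\{w\})$ consists of the defaults whose conclusion is true at $w$. Suppose that a closed outcome $E$ contains $w$. Its run is made of such defaults, so $\cl(K,\{w\})\subseteq E$. Closedness of $E$ gives the reverse inclusion, by induction along the construction of $\cl(K,\{w\})$. Hence $w\in f(K)$ iff $\cl(K,\{w\})$ is closed, and this is testable.

By Lemma \ref{basic}$(ii)$, $f(K)\subseteq K'\subseteq K$ implies $f(K)\subseteq f(K')$. So Cut always holds, and cumulativity is CM. The four principles fail exactly when there are sets and valuations as follows:
\begin{itemize}
\item[$-$] Mon: $w\in K\setminus f(K)$;
\item[$-$] Or: $w\in f(K\cup K')\setminus(f(K)\cup f(K'))$;
\item[$-$] RM: $K'\subseteq K$, $u\in f(K)\cap K'$ and $w\in f(K')\setminus f(K)$;
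\item[$-$] CM: $u,w\in K\setminus f(K)$ and $w\in f(K\setminus\{u\})$.
\end{itemize}
For Mon, use $f(\{w\})=\{w\}$. The criteria for Or and RM restate the definitions. For CM, the criterion gives a counterexample with $P=\neg u$ and $Q=\neg w$. Conversely, given a counterexample with context $K$, remove the members of $K\setminus P$ one at a time. At the first step where $f$ changes it grows, and this step satisfies the criterion.

Lemma \ref{sample}, with $y$ naming $u$ and $w$, gives membership in $\coNP$. For hardness, conjoin $\psi$ to the prerequisites of the normal theories used in Corollary \ref{named}, as in the preceding proof.
\end{proof}

\section{Concluding remarks}\label{concl}

Checking one inference and checking a rule turn out to be quite different tasks. A single skeptical inference is $\Pi^p_2$-complete. Skeptical cumulativity is $\coNP$-complete for normal theories, but for modified extensions it is $\coNEXP$-complete already for semi-normal ones. Credulous cumulativity is $\coNP$-complete for arbitrary theories. This gives some computational support to the preference for credulous reasoning in \cite{PS}. Theorem \ref{credhard} shows its limit: deciding whether a new default ever makes a difference is still $\coNEXP$-complete.

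Several questions remain. We have not classified all structural rules for credulous consequence; the $\coNP$-, $\Pi^p_3$- and $\coNEXP$-complete cases found here must all appear in such a classification. Our lower bound for Reiter's semantics uses several justifications per default, and we have not proved the analogue of Proposition \ref{semi} for it. Finally, priorities and the interaction between factual and deontic assumptions in \cite{PS} lie outside our results.

\end{document}
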